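# How many little bootstraps does a private covariance matrix need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadha, Duchi and Kuditipudi estimate the variance of a statistic by a private median of $s$ "little" bootstraps, and show that logarithmically many suffice. We determine how far this extends when each little bootstrap returns a $d\times d$ covariance matrix. Suppose each matrix is, with probability $3/4$, within a factor $e^\omega$ of the truth in every direction, and let $R=\omega d\sqrt{\log(1/\delta)}/(s\varepsilon)$. Under mild conditions on $\delta$ and $s$, the best factor that an $(\varepsilon,\delta)$-differentially private aggregator can guarantee is
$$\exp\Theta\big(\omega+R+\min\{R^2,R\sqrt d\}\big).$$
The exponent is sharp up to numerical constants, and a polynomial-time algorithm attains it. For constant $\omega$ and logarithmically many subsamples, the optimal factor is $\exp\widetilde\Theta(d^{3/2})$.

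## 1 Introduction

An analyst who publishes a vector estimate usually publishes its covariance too, so that readers can form a confidence interval for any contrast. Under privacy this is especially valuable, because readers cannot return to the data with new questions.

For a scalar parameter, Chadha, Duchi and Kuditipudi [6] give a general method. They split the sample into $s$ parts, compute a Bag of Little Bootstraps (BLB) variance estimate [13] on each, and release a private median. Their Theorem 2 assumes only that each estimate is accurate with probability $3/4$. It concludes that the private median is essentially as accurate once $s$ is of order $\varepsilon^{-1}\log n$. Keeping $s$ small matters: their ablations identify the reduced sample size in each part as the main source of error.

For a vector parameter, their procedure estimates the mean squared error, a single number. We ask what the same assumption yields for the whole covariance matrix $\Sigma$. Interval lengths depend on relative error, so we want an estimate satisfying
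$$e^{-L}\Sigma\preceq\widehat\Sigma\preceq e^{L}\Sigma,$$
given that each little bootstrap is likely to satisfy this with $\omega$ in place of $L$. The answer depends on
$$R:=\frac{\omega d\sqrt{\log(1/\delta)}}{s\varepsilon}.\tag{1}$$
If errors were additive and measured in operator norm, the Gaussian mechanism would cost $O(R)$ for every $R$. Relative error has three regimes.

| Regime | Optimal $L$, up to constants |
|---|---|
| $R\le1$ | $\omega+R$ |
| $1\le R\le\sqrt d$ | $R^2$ |
| $R\ge\sqrt d$ | $R\sqrt d$ |

To see why, note that privacy obscures each regression coefficient between coordinates at scale $\tau=R/\sqrt d$. A $b\times b$ matrix of such errors has singular values of order one when $b\asymp\tau^{-2}$. We show that errors between consecutive groups of $b$ coordinates *multiply*, which gives $L\gtrsim d/b\asymp R^2$. When $\tau>1$, the groups are single coordinates and the logarithm of each coefficient is itself obscured at scale $\tau$. This gives $L\gtrsim d\tau$.

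We make three contributions.

1. We give a polynomial-time aggregator that attains these rates without any prior bound on $\Sigma$ (Theorem 1).
2. We prove a matching lower bound for every private aggregator, including the dependence on $\delta$ and on a prior bound for $\Sigma$ (Theorem 2 and Corollary 1).
3. We deduce how many subsamples are necessary and sufficient to obtain intervals for all contrasts within a given factor of the oracle length (Corollary 2).

### 1.1 Related Work

The architecture is sample-and-aggregate [16]. Covington et al. [7] combine it with the BLB and aggregate by private means. Other private resampling methods [9, 17] rely on sensitivity bounds for the statistic.

The closest algorithms are those of Ashtiani and Liaw [2] and Tsfadia et al. [22], who privately aggregate mutually close objects. We use their stable averaging step. Known ways to privatize a stable covariance matrix multiply its square root by a random matrix [2, 14] or release Gaussian samples from it [1, 3]. Together these tools give the upper bound for $R\lesssim1$, which we do not claim as new. They do not extend to $R\gg1$, where, for example, fewer than $d$ Gaussian samples can be released. Private means on manifolds [20] are analyzed for data in a known ball.

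Lower bounds for private covariance estimation [12, 15, 19] treat Gaussian records and at most constant relative error. They correspond to our first regime. To our knowledge, both the upper and the lower bounds in the other two regimes are new.

We borrow several tools. The lower bound uses fingerprinting [4] in its score form [5], van Trees' integration by parts [10], and the group-privacy argument of Steinke and Ullman [21]. Equivariance under triangular matrices goes back to James and Stein [11]. Bounded noise with a smooth barrier is due to Dagan and Kur [8].

## 2 Preliminaries and notation

For positive definite matrices, the Thompson metric is
$$\operatorname{dist}(A,B):=\min\{L\ge0: e^{-L}B\preceq A\preceq e^LB\}.$$
It is invariant under $A\mapsto TAT^\top$ for invertible $T$, and its balls are convex. Let $V_1,\dots,V_s$ be the covariance estimates from $s$ disjoint subsamples. We use the matrix form of the accuracy assumption in [6].

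**Assumption 1.** The matrices $V_i\succ0$ are i.i.d., $\mathbb P(\operatorname{dist}(V_i,\Sigma)\le\omega)\ge\frac34$, and $\operatorname{dist}(\Sigma,I)\le\lambda$.

The parameters $\omega$ and $\lambda\in(0,\infty]$ are known. An *aggregator* is a randomized map from $V_{1:s}$ to a matrix $\widehat\Sigma\succ0$. It is *private* if
$$\mathbb P(\widehat\Sigma(V_{1:s})\in O)\le e^\varepsilon\,\mathbb P(\widehat\Sigma(V'_{1:s})\in O)+\delta$$
for all events $O$ and all inputs differing in one matrix. This protects each record, however the $V_i$ are computed from their subsamples. Let $\mathfrak M$ be the infimum of those $L$ for which some private aggregator has $\mathbb P(\operatorname{dist}(\widehat\Sigma,\Sigma)\le L)\ge\frac23$ whenever Assumption 1 holds.

Throughout, $\ell:=\log(1/\delta)$ and
$$d\ge2,\qquad \varepsilon,\omega\in(0,1],\qquad e^{-100d^{1/6}}\le\delta\le\varepsilon^2d^{-4},\qquad s\ge400\,\ell/\varepsilon.\tag{2}$$

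Any aggregator yields one in a smaller dimension: pad the inputs with an identity block and return the leading block of the output. We may therefore round $d$ to a power of two, upward for the upper bound and downward for the lower bound. **From now on $d=2^h$.** After rounding, $\delta\le\frac1{16}$ and $\log(2d)\le\ell\lesssim d^{1/6}$. In the lower bound we also retain $\delta\le\varepsilon^2d^{-4}$.

**Notation.** We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $c,C,\lesssim,\asymp$ involve only numerical constants. Let $v(i)$ be the exponent of the largest power of two dividing $i$, so that $\sum_{i\le N}v(i)\le N$. Define
$$\Lambda(\tau):=\tau\sqrt d+d\min\{\tau^2,\tau\},\qquad\text{so that}\qquad\Lambda(R/\sqrt d)=R+\min\{R^2,R\sqrt d\}.$$
For $t\ge1$ we have $t\Lambda(\tau)\le\Lambda(t\tau)\le t^2\Lambda(\tau)$.

## 3 Private Aggregation of Covariance Matrices

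We first construct a family of random triangular matrices. It supplies the noise in our algorithm, and later both the prior and the inputs in our lower bound.

### 3.1 Dyadic triangular noise

Partition the lower triangle of a $d\times d$ matrix into square *cells*. The cells of level $0$ are the diagonal entries. For $1\le k\le h$, each dyadic interval of length $2^k$, with first half $J$ and second half $J'$, gives a cell $J'\times J$ of level $k$. There are fewer than $2d$ cells, and entry $(i+1,i)$ has level $v(i)+1$. We write $p_\alpha$ for the side of a cell $\alpha$ and $A_\alpha$ for the corresponding submatrix of $A$.

Fill the cells of a lower triangular matrix $G$ independently, giving a cell of side $p$ the density
$$f_p(X)\propto\exp\big(-\tfrac12\|X\|_F^2-\psi(\|X\|-4\sqrt p)\big),\qquad\psi(x)=\begin{cases}0&x\le0,\\ x/(1-x)&0<x<1,\\ \infty&x\ge1.\end{cases}$$
This density is even, Lipschitz, and supported on $\|X\|\le5\sqrt p$. Let $\xi$ be the lower triangular matrix with cells $\xi_\alpha=-\nabla\log f_{p_\alpha}(G_\alpha)$.

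Write $G^{(k)}$ for the level-$k$ part of $G$, so that $\|G^{(k)}\|\le5\cdot2^{k/2}$. Given scales $\tau_k>0$ and a positive diagonal matrix $D$, define
$$W=D\,e^{\tau_0G^{(0)}}e^{\tau_1G^{(1)}}\cdots e^{\tau_hG^{(h)}}.\tag{3}$$
It lies in the group $\mathcal T$ of lower triangular matrices with positive diagonal.

Let $W_{<k}$ be the product in (3) stopped before level $k$. For $k\ge1$ it is block diagonal with blocks of side $2^{k-1}$, so conjugation by it preserves each cell of level $k$. For lower triangular $\Delta$, put
$$A^\Delta:=\sum_{k=0}^h\tau_k^{-1}W_{<k}^{-1}\Delta^{(k)}W_{<k},\qquad S_\Delta:=\langle A^\Delta,\xi\rangle.$$

**Lemma 1.** *Let $g_t$ be a smooth path in $\mathcal T$ with $g_0=I$ and $\dot g_0=\Delta$. For bounded measurable $F$,*
$$\frac{d}{dt}\mathbb E F(g_tW)\Big|_{t=0}=\mathbb E[F(W)S_\Delta].$$
*If several independent matrices of the form (3) are all multiplied by $g_t$, their scores $S_\Delta$ add.*

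*Proof.* Applying the factorization
$$\begin{pmatrix}T_{11}&0\\T_{21}&T_{22}\end{pmatrix}=\begin{pmatrix}T_{11}&0\\0&T_{22}\end{pmatrix}\begin{pmatrix}I&0\\T_{22}^{-1}T_{21}&I\end{pmatrix}$$
recursively shows that $G\mapsto W$ is a diffeomorphism from the lower triangular matrices onto $\mathcal T$. Thus $W$ has a compactly supported Lipschitz density $f$ with respect to left Haar measure, and $g_tW$ has density $f(g_t^{-1}\cdot)$. By dominated convergence, the derivative exists and is linear in $\Delta$. The product rule gives the last claim.

It remains to compute the derivative for $g_t=e^{t\Delta}$ with $\Delta$ supported on one level $k$. Matrices supported on the same level commute. Hence multiplying $W$ by $g_t$ replaces $G^{(k)}$ by $G^{(k)}+tA^\Delta$ and leaves the other levels fixed. As $A^\Delta$ depends only on lower levels, differentiating the shifted density gives the formula. ∎

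The next lemma, proved in Appendix A, shows that the barrier $\psi$ costs only a constant.

**Lemma 2.** *For every cell $\alpha$ and fixed matrix $A$, we have $\mathbb E\langle A,\xi_\alpha\rangle^2\lesssim\|A\|_F^2$. If $\Delta$ is fixed and, almost surely,*
$$\|A^\Delta\|_F\le a\sqrt d\qquad\text{and}\qquad\|A^\Delta_\alpha\|_F\le a\sqrt{p_\alpha}\ \text{ for all }\alpha,\tag{4}$$
*then $\|S_\Delta\|_{L^{2\ell}}\lesssim a\sqrt{d\ell}$.*

Noise at lower levels can magnify a perturbation at a higher level. We cancel this with a deterministic tilt. Let $\mathsf N(\tau)$ be the law of (3) when every $\tau_k=\tau$ and
$$D_{11}=1,\qquad\log\frac{D_{i+1,i+1}}{D_{ii}}=2\big(\gamma_{v(i)+1}-1\big)_+,\qquad\gamma_k:=13\,\tau\,2^{k/2}.$$

**Lemma 3.** *If $W\sim\mathsf N(\tau)$, then surely $2\log\|W^{\pm1}\|\le C_1\Lambda(\tau)$, and $\|A^\Delta_\alpha\|_F\le e^2\tau^{-1}\|\Delta_\alpha\|_F$ for all $\Delta$ and $\alpha$.*

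*Proof.* The matrix $D^{-1}W_{<k}$ and its inverse have norm at most $\exp(5\tau\sum_{j<k}2^{j/2})\le e^{\gamma_k}$. Conjugation by $W_{<k}$ therefore multiplies the Frobenius norm of a level-$k$ cell $J'\times J$ by at most
$$e^{2\gamma_k}\,\frac{\max_{i\in J}D_{ii}}{\min_{i\in J'}D_{ii}}=e^{2\gamma_k-2(\gamma_k-1)_+}\le e^2.$$
It leaves level $0$ unchanged. This proves the second claim.

There are $d/2^k$ cells of level $k\ge1$, so
$$\log D_{dd}\le\sum_{k\ge1:\,\gamma_k>1}\frac{2d\gamma_k}{2^k}=26\,d\tau\sum_{k\ge1:\,2^{-k/2}<13\tau}2^{-k/2}\lesssim d\tau\min\{\tau,1\}.$$
Finally, $\log\|W^{\pm1}\|\le\log D_{dd}+\gamma_{h+1}$ and $\gamma_{h+1}\lesssim\tau\sqrt d$. ∎

### 3.2 The aggregation algorithm

The first three steps below follow [2, 22].

> **Algorithm 1: Private BLB covariance estimation (BLBcov)**
>
> **Input:** matrices $V_{1:s}$, accuracy $\omega$, privacy parameters $\varepsilon,\delta$.
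>
> 1. Set $w_i=\big(\frac1s\#\{j:\operatorname{dist}(V_i,V_j)\le2\omega\}-0.6\big)_+$ and $w=\sum_iw_i$.
> 2. If $w=0$ or $w+\mathrm{Lap}(4/\varepsilon)<0.05s$, return $I$.
> 3. Set $\overline V=\sum_iw_iV_i/w$, with Cholesky factorization $\overline V=TT^\top$.
> 4. Draw $W\sim\mathsf N(\tau)$ with $\tau=CR/\sqrt d$, and return $TWW^\top T^\top$.

Each cell of $G$ can be sampled by rejection from a Gaussian, with acceptance probability at least $\frac12$. The expected cost is $O(s^2d^3)$ real arithmetic operations.

**Theorem 1.** *If the constant $C$ in step 4 is large enough, BLBcov is private. Under Assumption 1, with probability at least $1-\delta$ its output satisfies*
$$\operatorname{dist}(\widehat\Sigma,\Sigma)\lesssim\omega+R+\min\{R^2,R\sqrt d\}.$$

*Proof.* **Privacy.** Consider neighboring inputs. The measures placing mass $w_i$ at $V_i$ and mass $w_i'$ at $V_i'$ differ by at most $2$ in $\ell_1$ norm, so $|w-w'|\le2$. If $\min\{w,w'\}<0.03s$, both runs return $I$ except with probability $e^{-s\varepsilon/400}\le\delta$.

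Suppose instead that $w,w'\ge0.03s$. The outcomes of step 2 are $(\varepsilon/2,0)$-indistinguishable, and the normalized measures differ by $O(1/s)$. Each matrix with positive weight in either run is within $2\omega$ of more than $0.6s-1$ of the common inputs. Any two such matrices share a neighbor, so they are within $4\omega$ of each other.

Write $(1-t)\overline V+t\overline V'=T_tT_t^\top$ with $T_t\in\mathcal T$. By convexity, every positively weighted matrix is within $4\omega$ of $T_tT_t^\top$. The normalized weight differences sum to zero, so $\Delta_t:=T_t^{-1}\dot T_t$ satisfies
$$\|\Delta_t+\Delta_t^\top\|=\|T_t^{-1}(\overline V'-\overline V)T_t^{-\top}\|\lesssim\frac{e^{4\omega}-1}{s}\lesssim\frac\omega s.$$
Each cell of $\Delta_t$ is a submatrix of $\Delta_t+\Delta_t^\top$, or half of one. Lemma 3 therefore gives (4) with $a\lesssim\omega/(s\tau)$. By Lemma 2 and the choice of $\tau$, we have $\|S_{\Delta_t}\|_{L^{2\ell}}\le\varepsilon/(2e)$.

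Fix an event $O$ and let $P_t=\mathbb P(T_tW\in O)$. Lemma 1 and Hölder's inequality give
$$|\dot P_t|\le\frac{\varepsilon}{2e}P_t^{1-1/(2\ell)}\le\frac\varepsilon2(P_t+\delta^2),$$
where we used $(\delta^2)^{-1/(2\ell)}=e$. Hence $P_1+\delta^2\le e^{\varepsilon/2}(P_0+\delta^2)$, and $P_1\le e^{\varepsilon/2}P_0+\delta^2$. Combining this with step 2 proves privacy.

**Accuracy.** By Hoeffding's inequality, at least $0.7s$ inputs are within $\omega$ of $\Sigma$, except with probability $e^{-s/200}\le\delta^2$. On that event $w\ge0.07s$, and step 2 passes except with probability $e^{-s\varepsilon/200}\le\delta^2$. Every positively weighted matrix is then within $2\omega$ of an accurate input, so $\operatorname{dist}(\overline V,\Sigma)\le3\omega$. Lemma 3 gives $\operatorname{dist}(\widehat\Sigma,\overline V)\le C_1\Lambda(\tau)$. ∎

## 4 Lower Bounds and Optimal Rates

The two larger rates in Theorem 1 come from the tilt $D$. No aggregator can avoid them, even when every little bootstrap is accurate.

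**Theorem 2.** *Let $0<\tau\le R/\sqrt d$. There is a random pair $(\Sigma,Q)$, where $\operatorname{dist}(\Sigma,I)\le C_1\Lambda(\tau)$ and $Q$ is a distribution supported within distance $\omega$ of $\Sigma$, with the following property. Given i.i.d. inputs from $Q$, every private aggregator satisfies*
$$\mathbb P\big(\operatorname{dist}(\widehat\Sigma,\Sigma)\ge c\Lambda(\tau)\big)\ge\tfrac9{10}.$$

**Corollary 1.** *Under (2), for every $\lambda\in(0,\infty]$,*
$$\mathfrak M\asymp\min\Big\{\lambda,\ \omega+R+\min\{R^2,R\sqrt d\}\Big\}.$$

*Proof.* For the upper bound, use Theorem 1 or return $I$. For the lower bound, apply Theorem 2 with the largest $\tau\le R/\sqrt d$ satisfying $C_1\Lambda(\tau)\le\lambda$. In addition, $\mathfrak M\ge u:=\min\{\omega,\lambda\}$, because the inputs $V_i\equiv I$ are consistent with both $\Sigma=e^uI$ and $\Sigma=e^{-u}I$. ∎

For constant $\omega$ and $s\asymp\ell/\varepsilon$, the analogue of the choice in [6], this gives $\mathfrak M\asymp\min\{\lambda,d^{3/2}/\sqrt\ell\}$. Unless $\lambda\gg d^{3/2}/\sqrt\ell$, ignoring the data is then optimal up to the constant in the exponent.

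Now consider the intervals $u^\top\tilde\theta\pm z_{1-\alpha/2}(u^\top\widehat\Sigma u/n)^{1/2}$ around an estimator $\tilde\theta$. Call them *$K$-tight* if, for every $u$, they contain the oracle interval built from $\Sigma$ and are at most $K$ times as long.

**Corollary 2.** *Let $C\omega\le\log K\le c\lambda$. Among the $s$ allowed by (2), the least for which a private aggregator gives $K$-tight intervals with probability $\frac23$ under Assumption 1 is of order*
$$\frac\ell\varepsilon+\frac{\omega\sqrt\ell}{\varepsilon}\cdot\begin{cases}d/\log K&\text{if }\log K\le1,\\ d/\sqrt{\log K}&\text{if }1\le\log K\le d,\\ d^{3/2}/\log K&\text{if }\log K\ge d.\end{cases}$$

*Proof.* The intervals are $K$-tight exactly when $\operatorname{dist}(\widehat\Sigma/K,\Sigma)\le\log K$. Solve for $s$ in Corollary 1. ∎

The rest of this section proves Theorem 2. Fix a group size $b=2^{k_0}\le d/2$, to be chosen from $\tau$ and $d$. Divide the coordinates into $N=d/b$ consecutive groups.

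### 4.1 Regression errors multiply

Given $H\succ0$, let $(X_1,\dots,X_N)\sim\mathcal N(0,H)$ with $X_r\in\mathbb R^b$. For $r<N$, let $B_r=B_r(H)$ be the coefficient matrix of $X_r$ in the regression of $X_{r+1}$ on $(X_r,X_{r+2},\dots,X_N)$.

**Lemma 4.** *For every $H\succ0$,*
$$\operatorname{dist}(H,I)\ge\frac1b\sum_{r<N}\log|\det B_r|.$$

*Proof.* Let $\beta_r=\det\operatorname{Cov}(X_r\mid X_{>r})$. Fix $r$, and set
$$\Gamma=\operatorname{Cov}(X_r\mid X_{>r+1}),\qquad\Gamma'=\operatorname{Cov}(X_{r+1}\mid X_r,X_{>r+1}).$$
Factoring the conditional covariance of $(X_r,X_{r+1})$ given $X_{>r+1}$ in both orders gives $\beta_r\beta_{r+1}=\det\Gamma\det\Gamma'$.

Also, $\beta_{r+1}=\det(\Gamma'+B_r\Gamma B_r^\top)$ is at least $\det\Gamma'$ and at least $(\det B_r)^2\det\Gamma$. Multiplying these two bounds yields $\beta_{r+1}/\beta_r\ge(\det B_r)^2$.

If $\operatorname{dist}(H,I)=L$, every conditional covariance has eigenvalues in $[e^{-L},e^L]$. Hence $e^{2bL}\ge\beta_N/\beta_1\ge\prod_r(\det B_r)^2$. ∎

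### 4.2 The hard instance

Let $g=\lfloor\ell/(2\varepsilon)\rfloor$ and $s'=\lceil e^5s/g\rceil$. By (2), $g\ge\ell/(4\varepsilon)$ and $s'\lesssim s\varepsilon/\ell$. Draw $U_0\sim\mathsf N(\tau)$. Independently, draw i.i.d. matrices $U_1,\dots,U_{s'}$ of the form (3) with
$$D=I,\qquad\tau_k=\frac{\omega}{60\sqrt b}\,2^{-(k-k_0)_+}.$$
For these scales,
$$\sum_k\tau_k\|G^{(k)}\|\le\frac\omega{12}\sum_{k\in\mathbb Z}2^{-|k-k_0|/2}\le\frac\omega2.\tag{5}$$

Set $\Sigma=U_0^{-1}U_0^{-\top}$ and $Y_j=U_0^{-1}U_j$. Let $Q$ be uniform on $Y_1Y_1^\top,\dots,Y_{s'}Y_{s'}^\top$. Lemma 3 and (5) give the two support conditions in Theorem 2.

Define the whitened output $H=U_0\widehat\Sigma U_0^\top$, so that $\operatorname{dist}(H,I)=\operatorname{dist}(\widehat\Sigma,\Sigma)$. Multiplying all of $U_0,\dots,U_{s'}$ on the left by $e^{t\Delta}$ leaves every $Y_j$ unchanged, and hence leaves $\widehat\Sigma$ unchanged. Writing $S^j_\Delta$ for the score of $U_j$, Lemma 1 gives, for bounded measurable $\phi$,
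$$\frac d{dt}\mathbb E\,\phi\big(e^{t\Delta}He^{t\Delta^\top}\big)\Big|_{t=0}=\mathbb E\big[\phi(H)\,\langle\Delta,Z\rangle\big].\tag{6}$$
Here $Z$ is the lower triangular matrix defined by
$$\langle\Delta,Z\rangle=\mathbb E\Big[\sum_{j=0}^{s'}S^j_\Delta\ \Big|\ H\Big]\qquad\text{for all }\Delta.$$
This identity requires no smoothness of the aggregator.

Let $Z_{r,i}\in\mathbb R^b$ be row $i$ of block $(r+1,r)$ of $Z$, and put $\mathcal I_{r,i}=\mathbb E\|Z_{r,i}\|$. When $b=1$, let $\mathcal I'_r$ be the expected absolute value of the $(r+1)$st diagonal entry of $Z$. Privacy enters only through the next lemma, proved in Appendix B.

**Lemma 5.** *Every private aggregator satisfies $\sum_{r<N}\sum_{i\le b}2^{-v(r)}\mathcal I_{r,i}\lesssim d\sqrt b/\tau$. When $b=1$, it also satisfies $\sum_{r<d}\mathcal I'_r\lesssim d/\tau$.*

### 4.3 Proof of Theorem 2

We first show that the determinants in Lemma 4 cannot be small. Let $x$ be row $i$ of $B_r(H)$. Let $\Pi$ project onto the orthogonal complement of the later rows, so that $\operatorname{rank}\Pi\ge i$. With $\rho_{r,i}=\|\Pi x\|$, we have $|\det B_r|=\prod_i\rho_{r,i}$.

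If $\Delta$ is supported on block $(r+1,r)$, the transformation in (6) adds $t$ times that block to $B_r$. For $u>0$, consider the vector field
$$\Phi(x)=\frac{\Pi x}{(\|\Pi x\|^2+u^2)^{1/2}}.$$
It has norm at most $1$ and bounded derivatives, and
$$\operatorname{div}\Phi=\frac{(\operatorname{rank}\Pi-1)\rho_{r,i}^2+u^2\operatorname{rank}\Pi}{(\rho_{r,i}^2+u^2)^{3/2}}\ge\frac{i}{3u}\mathbf 1\{\rho_{r,i}\le u\}.$$
Apply (6) to each coordinate of $\Phi$, perturbing the matching entry of row $i$. This leaves $\Pi$ unchanged. Summing gives $\mathbb E\operatorname{div}\Phi=\mathbb E\langle\Phi,Z_{r,i}\rangle\le\mathcal I_{r,i}$, and so
$$\mathbb P(\rho_{r,i}\le u)\le3u\,\mathcal I_{r,i}/i.\tag{7}$$

Integrating (7) gives $\mathbb E\big(\log\frac{i}{3\mathcal I_{r,i}}-\log\rho_{r,i}\big)_+\le1$. There are $M=(N-1)b\ge d/2$ pairs $(r,i)$. By Markov's inequality, with probability at least $\frac9{10}$,
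$$\frac1M\sum_{r,i}\log\rho_{r,i}\ge\frac1M\sum_{r,i}\log\frac{i}{3\mathcal I_{r,i}}-10.$$
The average of $\log i$ is at least $\log(b/e)$, and the average of $v(r)$ is at most $1$. By Jensen's inequality and Lemma 5, the average of $\log\mathcal I_{r,i}$ is at most $\log(C\sqrt b/\tau)$. Thus, with probability at least $\frac9{10}$,
$$\frac1b\sum_{r<N}\log|\det B_r|\ge(N-1)\log(c_1\tau\sqrt b).\tag{8}$$

Write $L=\operatorname{dist}(H,I)$. We now choose $b$, using a large constant $C_3$ fixed in the third case.

**Case 1: $c_1\tau\sqrt{d/2}<e$.** Here $\Lambda(\tau)\lesssim\tau\sqrt d\lesssim1$. Take $b=d/2$. Then (8) gives $\|B_1\|\ge|\det B_1|^{1/b}\gtrsim\tau\sqrt d$. On the other hand, $\|B_1\|=\|H_{21}H_{11}^{-1}\|\le(e^L-1)e^L$, which is at most $5L$ when $L\le1$. Hence $L\gtrsim\tau\sqrt d$.

**Case 2: $c_1\tau\sqrt{d/2}\ge e$ and $\tau\le C_3$.** Here $\Lambda(\tau)\lesssim d\tau^2$. Take the smallest power of two $b\ge1$ with $c_1\tau\sqrt b\ge e$. Then $b\le d/2$ and $b\lesssim\tau^{-2}$. Lemma 4 and (8) give $L\ge N-1\ge d/(2b)\gtrsim d\tau^2$.

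**Case 3: $\tau>C_3$.** Here $\Lambda(\tau)\le2d\tau$. Take $b=1$ and put $\zeta_r=\log|B_r|+v(r)\log2$. By (7), for $u\ge0$,
$$\mathbb P(\zeta_r\le-u)\le3e^{-u}\,2^{-v(r)}\mathcal I_{r,1}.$$

Now let $\Delta$ be the unit matrix at diagonal position $r+1$. The transformation in (6) multiplies $B_r$ by $e^t$, so it adds $t$ to $\zeta_r$. For $y\ge1$, the function $\tanh(\cdot/y)$ is increasing, is bounded by $1$, and has slope at least $1/(3y)$ on $[0,y]$. Applying (6) with $\phi=\tanh(\zeta_r/y)$ gives
$$\mathbb P(0\le\zeta_r\le y)\le3y\,\mathcal I'_r.$$

Since $\mathbb E(y-\zeta_r)_+\le y\,\mathbb P(\zeta_r\le y)+\mathbb E(-\zeta_r)_+$, these two bounds and Lemma 5 imply
$$\sum_{r<d}\mathbb E(y-\zeta_r)_+\le C_2\,d\,y^2/\tau.$$
Set $y=\tau/(40C_2)$ and $C_3=160C_2$. Then $y\ge4$, and the right side is at most $(d-1)y/20$. By Markov's inequality, $\sum_r\zeta_r\ge(d-1)y/2$ with probability at least $\frac9{10}$. On that event, Lemma 4 gives
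$$L\ge\sum_{r<d}\log|B_r|\ge(d-1)(y/2-1)\gtrsim d\tau.\qquad∎$$

## 5 Discussion and conclusions

The logarithmic number of subsamples in [6] does not carry over to covariance matrices. When the little bootstraps are accurate to a constant factor, preserving that accuracy takes $s\asymp d\sqrt{\log(1/\delta)}/\varepsilon$. Accepting intervals that are too long by a factor polynomial in $d$ saves only a factor of order $\sqrt{\log d}$.

Our lower bound concerns what follows from Assumption 1 alone, which is the level of generality of the guarantee in [6]. A specified model for the data may allow smaller error, and so may a method that protects individual records without protecting whole subsamples. The lower bound applies to pure differential privacy, but our algorithm needs $\delta>0$ and a known $\omega$. We have not optimized the constants, and we have not determined the sharp rate for $\delta$ below the range in (2).

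## Appendix A: Proof of Lemma 2

A standard Gaussian $p\times p$ matrix has norm above $2\sqrt p+t$ with probability at most $e^{-t^2/2}$. Its norm therefore exceeds $4\sqrt p$ with probability at most $e^{-2p}$. It follows that $f_p$ is at most $2e^{-\psi}$ times the standard Gaussian density.

Write $\xi_\alpha=G_\alpha+\chi_\alpha$. Both terms are odd functions of $G_\alpha$ and have mean zero. For fixed $A$,
$$\mathbb Ee^{\langle A,G_\alpha\rangle}=1+\mathbb E\big[\cosh\langle A,G_\alpha\rangle-1\big]\le1+2\big(e^{\|A\|_F^2/2}-1\big)\le e^{\|A\|_F^2}.\tag{9}$$

The barrier term $\chi_\alpha$ vanishes unless $\|G_\alpha\|>4\sqrt{p_\alpha}$. In that case $\|\chi_\alpha\|_F\le\psi'=(1+\psi)^2$. Thus, for $q\ge2$,
$$\mathbb E\|\chi_\alpha\|_F^q\le2e^{-2p_\alpha}\sup_{t\ge0}(1+t)^{2q}e^{-t}\le2e^{-2p_\alpha}(2q)^{2q}.\tag{10}$$
The first claim follows from (9) and (10) with $q=2$.

For the second claim, take $q=2\ell$ and order the cells by level. Each $A^\Delta_\alpha$ depends only on earlier cells. By (4) and (9), the martingale $\sum_\alpha\langle A^\Delta_\alpha,G_\alpha\rangle$ is sub-Gaussian with variance proxy $2a^2d$. Its $L^q$ norm is $O(a\sqrt{dq})$.

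For the other part we use the martingale Rosenthal inequality [18, Theorem 4.1]. For martingale differences $m_\alpha$ and $q\ge2$, it states that
$$\Big\|\sum_\alpha m_\alpha\Big\|_{L^q}\lesssim\sqrt q\,\Big\|\Big(\sum_\alpha\mathbb E[m_\alpha^2\mid\text{past}]\Big)^{1/2}\Big\|_{L^q}+q\,\Big\|\max_\alpha|m_\alpha|\Big\|_{L^q}.$$
Take $m_\alpha=\langle A^\Delta_\alpha,\chi_\alpha\rangle$. By (4) and (10), the first term is $O(a\sqrt{dq})$. Since $p^{q/2}e^{-2p}\le q^{q/2}$, the same two bounds give $\|m_\alpha\|_{L^q}\lesssim aq^{5/2}$. Taking the maximum over cells costs a factor $(2d)^{1/q}\le e$. The second term is therefore $O(aq^{7/2})$, which is $O(a\sqrt{dq})$ because $q\lesssim d^{1/6}$. ∎

## Appendix B: Proof of Lemma 5

Define a matrix $\Delta(H)$ supported on the blocks $(r+1,r)$ by setting row $i$ of that block to $2^{-v(r)}Z_{r,i}/\|Z_{r,i}\|$, with $0/0=0$. Then
$$\sum_{r,i}2^{-v(r)}\mathcal I_{r,i}=\mathbb E\langle\Delta(H),Z\rangle=\sum_{j=0}^{s'}\mathbb E\,S^j_{\Delta(H)}.\tag{11}$$

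**The prior term.** By Lemmas 2 and 3, the score of $U_0$ for a single matrix entry has second moment $O(\tau^{-2})$. The vector of scores for a row of $b$ entries thus has expected norm $O(\sqrt b/\tau)$. There are fewer than $d$ rows, so the term $j=0$ is $O(d\sqrt b/\tau)$.

**The data terms.** Fix $j\ge1$. The blocks $(r+1,r)$ lie in distinct cells. The cell containing block $(r+1,r)$ has side at least $b$ and level $k_0+v(r)+1$, where $\tau_k^{-1}=120\sqrt b\,2^{v(r)}/\omega$. By (5), conjugation increases Frobenius norms by at most $e^\omega$. Every possible value $\Delta$ of $\Delta(H)$ therefore satisfies (4) with $a=120e\sqrt b/\omega$. Lemma 2 and Markov's inequality give
$$\mathbb P\big(|S^j_\Delta|>Ca\sqrt{d\ell}\big)\le e^{-2\ell}=\delta^2\qquad\text{for each fixed such }\Delta.\tag{12}$$

Generate each input from $Q$ by drawing a uniform index in $\{1,\dots,s'\}$. Index $j$ is drawn more than $g$ times with probability at most $(es/(s'g))^g\le e^{-4g}\le\delta$.

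Let $H'$ be the whitened output when $U_j$ is replaced by an independent copy, so that $H'$ is independent of $U_j$. Condition on all the matrices $U$ and the indices, and apply group privacy for at most $g$ inputs. Since $e^{g\varepsilon}\le\delta^{-1/2}$, every event $O$ satisfies
$$\mathbb P((H,U_j)\in O)\le\delta^{-1/2}\,\mathbb P((H',U_j)\in O)+\sqrt\delta/\varepsilon+\delta.$$
Together with (12), this gives
$$\mathbb P\big(|S^j_{\Delta(H)}|>Ca\sqrt{d\ell}\big)\le3\sqrt\delta/\varepsilon\le3d^{-2}.$$

We always have $|S^j_{\Delta(H)}|\le a\sqrt d\,\|\xi\|_F$, where $\xi$ belongs to $U_j$. By Lemma 2, $\mathbb E\|\xi\|_F^2\lesssim d^2$. Cauchy–Schwarz bounds the contribution of the exceptional event by $O(a\sqrt d)$, so $\mathbb E|S^j_{\Delta(H)}|\lesssim a\sqrt{d\ell}$. The terms $j\ge1$ in (11) thus total at most a constant times
$$\frac{s\varepsilon}{\ell}\cdot\frac{\sqrt b}{\omega}\sqrt{d\ell}=\frac{d^{3/2}\sqrt b}{R}\le\frac{d\sqrt b}{\tau}.$$

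For the second claim, let $b=1$ and let $\Delta(H)$ be the diagonal matrix of signs of the diagonal entries of $Z$. Since $\tau_0=\omega/60$, condition (4) holds for $j\ge1$ with $a=60/\omega$. The estimates for the prior and data terms apply unchanged. ∎
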